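\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\G}{\mathcal{G}}
\biboptions{authoryear}
\begin{document}

\begin{frontmatter}

\title{Minimax model checking for heterogeneous treatment effect with diverging dimension and general nuisance classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to check that a conditional average treatment effect depends only on a given part of the covariates. The departures of interest are nearly linear in $q\le n^2$ features that have bounded leverage and a well-conditioned residual covariance. Outcomes are bounded and overlap holds. The null function and the propensity score lie in arbitrary classes with fat-shattering dimension $O(u^{-\kappa})$, and no smoothness is asked of the covariate distribution or the baseline outcome. We construct a test that, up to logarithmic factors, detects departures of size
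$$q^{1/4}n^{-1/2}+n^{-1/\kappa}+n^{-1/(2+\kappa)}\min\{1,(q/n)^{1/2}\}.$$
In the worst case over such classes, no test improves on this rate by a power of $n$, even in a randomized trial. An analogous matching pair of bounds holds for $\ell_1$-bounded linear null models with sufficiently many regressors. For $q=n^a$, the critical $\kappa$ below which the nuisance functions never slow the test is not monotone in $a$. It rises from $2$ to $1+\sqrt5$ at $a=3-\sqrt5$, returns to $2$ at $a=1$, and then rises again. For $a\le3-\sqrt5$ this threshold applies to every individual class, whereas for $3-\sqrt5<a<1$ two classes with the same exponent can behave differently.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper asks how well a dimension reduction of a treatment effect model can be checked when many covariates are to be discarded. Write $D\in\{0,1\}$ for the treatment, $Y(0)$ and $Y(1)$ for the potential outcomes, and $Y=Y(D)$. The covariates are $W=(X,Z)$ with $X\in R^p$. The conditional average treatment effect (CATE) is $\tau(W)=E\{Y(1)-Y(0)\mid W\}$, and $\pi(W)=E(D\mid W)$ is the propensity score. Two standard conditions identify $\tau$:
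\begin{itemize}
\item Assumption~1 (Unconfoundedness): given $W$, the pair $(Y(0),Y(1))$ is independent of $D$.
\item Assumption~2 (Common support): $\pi$ belongs to a known class $\Pi$ of functions with values in $[c_0,1-c_0]$, where $c_0>0$.
\end{itemize}

\cite{zgz} proposed to test whether $\tau(W)$ is a function of $X$ alone. They sought a test that escapes the dimension of $Z$ and responds to oscillating departures. For fixed dimensions, a parametric propensity score and a smooth null function, they found that estimating this function does not slow their test, and they left diverging dimension open. We determine how far this absence of a slowdown extends.

The null must be restricted in some way, or it cannot be tested \citep{sp}. Let $\G$ be a known class of functions of $X$, and let $V\in R^q$ be a known vector of features of $W$. Our hypotheses are
\begin{equation}\label{hyp}
\begin{split}
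H_0:\ &\tau(W)=g(X)\ \text{ for some } g\in\G,\\
H_1(\rho):\ &\tau(W)=g(X)+\beta^\top V+\Delta(W)\ \text{ for some } g\in\G,\\
&\|\beta\|\ge\rho,\quad \|\Delta\|_2\le c_1\|\beta\|,\quad E\{\Var(V\mid X)\}\succeq\lambda I_q .
\end{split}
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_2$ is the $L_2(P)$ norm, $\lambda\in(0,1/2]$ is fixed, and $c_1>0$ is a small constant. Under the assumptions of Section~3, $\|\beta\|$ has the same order as $\|\tau-E(\tau\mid X)\|_2$. Two choices of $V$ correspond to the two aims above.
\begin{itemize}
\item Example~1 (Many covariates). With $V=Z$, the departure is a projection of $Z$ on an unknown direction, and $q=\dim Z$ may exceed the sample size $n$.
\item Example~2 (Oscillating alternatives). With $V$ a trigonometric system up to a growing frequency, $H_1(\rho)$ contains nonparametric departures, and $\Delta$ is the truncation error.
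\end{itemize}

We measure a class $\mathcal F$ by its fat-shattering dimension $\fat_{\mathcal F}(u)$. This is the largest $k$ for which there are points $x_1,\dots,x_k$ and levels $y_1,\dots,y_k$ such that every $\sigma\in\{\pm1\}^k$ admits an $f\in\mathcal F$ with $\sigma_i\{f(x_i)-y_i\}\ge u$ for all $i$. Suppose that it is at most $Lu^{-\kappa}$ for both $\G$ and $\Pi$. For instance, a H\"older ball of order $s$ on $[0,1]^p$ has $\kappa=p/s$. Put
\begin{equation}\label{rate}
\begin{gathered}
\rho_0=q^{1/4}n^{-1/2},\qquad \omega_n=(L/n)^{1/\max(2,\kappa)},\qquad \delta_n=(L/n)^{1/(2+\kappa)},\\
r_n=\rho_0+\omega_n+\delta_n\min\{1,(q/n)^{1/2}\}.
\end{gathered}
\end{equation}
We call $\rho_0$ the oracle rate, as it is the rate for known $g$ and $\pi$. The quantity $\delta_n$ is the rate for estimating them.

Our main result is that, for fixed $L$ and $\kappa$, $r_n$ is the minimax detection rate in the worst case over the classes, up to a factor $n^{o(1)}$. The last term in $r_n$ has no counterpart in fixed dimension. For $q\le n$ it says that the oracle rate is guaranteed only when $g$ can be estimated to within about $q^{-1/4}$. Adding covariates therefore first enlarges the family of affordable null models and later shrinks it. We also obtain the minimax exponent for $\ell_1$-bounded linear null models with at least $n^4$ regressors. For $q\le n^{3-\sqrt5}$ we obtain a threshold that applies class by class.

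Several lines of work are related. \cite{crump} tested whether the CATE is zero or constant, and \cite{ls} and \cite{lsv} give recent heterogeneity tests based on orthogonal scores. In regression, \cite{pcm} attain the minimax significance testing rate under H\"older conditions. \cite{shi} test a high-dimensional linear component after plugging in a machine learning estimate $\hat g$. For well-conditioned features their null theory assumes $\|E\{V(g-\hat g)\}\|=o(\rho_0)$. When the dependence between $V$ and $X$ is unrestricted, this in effect asks that $g$ be estimated at the oracle testing rate. We show that much less is needed for $q\ll n$, and that this requirement is sharp in exponent, in the worst case, for $q\ge n$.

The closest work on general classes concerns one coefficient. \cite{gycf} use empirical balancing weights to reduce the stochastic error of a black-box nuisance estimate to its square, and they prove a matching lower bound; see also \cite{gu}, \cite{hs}, and earlier \cite{zz} and \cite{hw}. Our weights are a vector version of this idea, and $\omega_n$ is the analogue of their remainder. What is new here is the joint dependence on $q$ and the nuisance complexity, and above all the proof that the third term in (\ref{rate}) is unavoidable.

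Section~2 builds the test. Section~3 gives its size, its power and the lower bounds, and Section~4 concludes. All proofs are in the Appendix.

\section{The test statistic construction}

We describe the method first. The constant $M$ below bounds the features as in Assumption~4 of Section~3. Split the sample into five folds $I_1,\dots,I_5$ of size $m=2\lfloor n/10\rfloor$, and write $\|v\|_m^2=m^{-1}\sum_i v_i^2$ on the fold in use. Set
$$\delta=\delta_n\log^2n,\qquad \bar r_n=\rho_0+(\log n)^7\big[\omega_n+\delta_n\min\{1,(q/n)^{1/2}\}\big].$$

\textbf{Step 1 (Propensity score).} For each dyadic $u\in[1/n,1]$, take a smallest $u/16$-net of $\Pi$ in the maximum norm over $\{W_i:i\in I_1\cup I_2\}$. Let $\mathcal B_u$ consist of the sets $\{i\in I_1\cup I_2:f(W_i)-f'(W_i)>u/2\}$ with $f,f'$ in the net, and put $H_u=\log|\mathcal B_u|+\log^2n$. In the manner of \cite{yat}, select $f\in\Pi$ with
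\begin{equation}\label{scheffe}
\Big|\sum_{i\in B\cap I_1}\{D_i-f(W_i)\}\Big|\le(|B|H_u)^{1/2}\quad\text{for all }u\text{ and all }B\in\mathcal B_u,
\end{equation}
or any $f\in\Pi$ if there is no solution. The nets are chosen from the unordered covariates, and the selection ignores the order within $I_2$. To define $\hat\pi(w)$, replace the last covariate in $I_2$ by $w$, run this procedure, and report $f(w)$. Let
$$\hat Y^*=\frac{DY}{\hat\pi(W)}-\frac{(1-D)Y}{1-\hat\pi(W)},\qquad
\bar Y=\frac{DY}{\hat\pi(W)^2}+\frac{(1-D)Y}{\{1-\hat\pi(W)\}^2}.$$

\textbf{Step 2 (Null function).} Let $\mathcal N\subset\G$ be a smallest $\delta$-net in the maximum norm over $\{X_i:i\in I_2\}$. With $\lambda_0=\lambda/(400M)$, define
$$S_n=\min_{f\in\mathcal N}\max_{f'\in\mathcal N}\frac1m\sum_{i\in I_3}\Big[\{\hat Y_i^*-f(X_i)\}(f'-f)(X_i)-\lambda_0(f'-f)^2(X_i)\Big].$$
Let $\hat g$ be a minimizer, and put $\hat e_i=\hat Y_i^*-\hat g(X_i)$.

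\textbf{Step 3 (Projection direction).} We compute a vector $\hat\theta_j$ from each of the folds $I_j$, $j=4,5$. If $q>n/\log^{10}n$, take $\hat\theta_j=m^{-1}\sum_{i\in I_j}V_i\hat e_i$.

For smaller $q$ we remove most of the error in $\hat g$ and $\hat\pi$ by balancing. Define
$$\mathcal R(v)=(\log n)^4\{\omega_n+\|v\|_m(q/n)^{1/2}\},\qquad K_0=16M/\lambda^2 .$$
Using only $\hat g$ and the covariates in $I_j$, find $w_i\in R^q$, $i\in I_j$, such that
\begin{gather}
\max_i\|w_i\|^2\le K_0q,\qquad \frac1m\sum_iw_iw_i^\top\preceq K_0I_q,\qquad \frac1m\sum_iw_iV_i^\top=I_q,\label{w1}\\
\Big\|\frac1m\sum_iw_i(f-\hat g)(X_i)\Big\|\le\mathcal R(f-\hat g)\quad\text{for all }f\in\G.\label{w2}
\end{gather}
If this is impossible, set all $w_i=0$. Next toss independent fair coins $\sigma_i\in\{0,1\}$. Without using $(D_i,Y_i)$ for the indices with $\sigma_i=1$, find numbers $|\hat\mu_i|\le c_0^{-2}$ such that
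\begin{equation}\label{w3}
\Big\|\frac1m\sum_iw_i\{(1-\sigma_i)\bar Y_i-\sigma_i\hat\mu_i\}(f-\hat\pi)(W_i)\Big\|\le\mathcal R(f-\hat\pi)\quad\text{for all }f\in\Pi,
\end{equation}
again taking zeros if this is impossible. Put
$$\hat\theta_j=\frac2m\sum_{i\in I_j}\sigma_iw_i\big[\hat e_i-\hat\mu_i\{D_i-\hat\pi(W_i)\}\big].$$

\textbf{Step 4 (Decision).} Let $T_n=\hat\theta_4^\top\hat\theta_5$. For constants $C_1$ and $C_2$,
\begin{equation}\label{test}
\text{reject } H_0\quad\text{if}\quad S_n>C_1\delta^2\quad\text{or}\quad T_n>C_2\bar r_n^2 .
\end{equation}

The tolerance $\mathcal R$ comes from the following inequality, which will show that the constraints can be met.

\begin{lemma}\label{chev}
Let $q\le n$ and $1\le L\le n$. Suppose that, for each $u\ge n^{-2}$, the set $\mathcal F\subset[-4,4]^m$ has a $u$-net in the maximum norm of log-cardinality at most $CLu^{-\kappa}\log^2n$. Let $w_1,\dots,w_m\in R^q$ satisfy $\max_i\|w_i\|^2\le Kq$ and $m^{-1}\sum_iw_iw_i^\top\preceq KI_q$. Then, for independent fair signs $\epsilon_i$,
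$$E\sup_{v\in\mathcal F}\frac{\|m^{-1}\sum_i\epsilon_iw_iv_i\|}{\omega_n+\|v\|_m(q/n)^{1/2}}\le C'K^{1/2}\log^3n,$$
where $C'$ depends only on $C$ and $\kappa$.
\end{lemma}

\begin{remark}
For large $q$, $T_n=m^{-2}\sum_{i\in I_4}\sum_{i'\in I_5}\hat e_i\hat e_{i'}V_i^\top V_{i'}$. This is a split-sample relative of the pairwise statistics of \cite{zgz} and \cite{shi}. The check on $S_n$ prevents a nonconvex class from hiding the signal during the null fit. No step requires a model for $E(V\mid X)$ or $E\{Y(0)\mid W\}$.
\end{remark}

\section{Asymptotic properties}

Besides Assumptions 1 and 2 we use the following conditions.
\begin{itemize}
\item Assumption~3 (Sampling): the $n$ observations $(Y_i,D_i,W_i)$ are independent copies of $(Y,D,W)$, and $|Y(0)|,|Y(1)|\le1$.
\item Assumption~4 (Features): $1\le q\le n^2$, $\|V\|^2\le Mq$ and $E(VV^\top)\preceq MI_q$, where $M\ge1$.
\item Assumption~5 (Complexity): the members of $\G$ take values in $[-2,2]$. For some $\kappa>0$ and $1\le L\le n$, both $\fat_\G(u)$ and $\fat_\Pi(u)$ are at most $Lu^{-\kappa}$ for all $u>0$.
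\end{itemize}
Fix a level $\alpha\in(0,1/4)$. The quantities $\alpha,c_0,M,\lambda,\kappa$ are constant, while $p,q,L$, the classes and the distribution may change with $n$. Unless stated otherwise, constants and the meaning of ``large $n$'' depend only on the five fixed quantities, and on $\eta$ where it appears. The classes need not be convex.

\subsection{Asymptotic behavior under the null hypothesis}

\begin{theorem}\label{size}
There are constants $C_1,C_2$ such that, for large $n$, the test (\ref{test}) rejects with probability at most $\alpha$ under every distribution satisfying Assumptions 1--5 and $H_0$.
\end{theorem}

The theorem even allows $V$ to be an arbitrarily rough function of $X$.

\subsection{Power study}

\begin{theorem}\label{power}
There are constants $c_1,C_3>0$ such that, for large $n$, the same test rejects with probability at least $1-\alpha$ under every distribution satisfying Assumptions 1--5 and $H_1(C_3\bar r_n)$.
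\end{theorem}

To discuss optimality, take $V=Z\in R^q$. Let $\rho_n^*(\G,\Pi)$ be the infimum of those $\rho$ for which some test of $H_0$ against $H_1(\rho)$ has both error probabilities at most $\alpha$, uniformly under Assumptions 1--4. Theorems~\ref{size} and~\ref{power} give $\rho_n^*(\G,\Pi)\le C_3\bar r_n$. Write $\rho_n^*(\G)$ for the case $\Pi=\{1/2\}$ of a randomized trial. A lower bound for it applies to every $\Pi$ that contains the constant $1/2$.

Let $\G_R$ be the class of functions $x\mapsto\gamma^\top x$ on $[-1,1]^p$ with $\|\gamma\|_1\le R$, truncated to $[-2,2]$.

\begin{theorem}\label{lower}
Fix $\eta>0$. For large $n$ and all $1\le q\le n^2$, the following hold.
\begin{itemize}
\item[(1)] Let $L\ge1$ and $\kappa>0$ be fixed. There is a class $\G$ on $[0,1]$, depending on $n$ and $q$ and satisfying Assumption~5, with $\rho_n^*(\G)\ge n^{-\eta}r_n$.
\item[(2)] If $1\le R\le\sqrt n$ and $p\ge n^4$, then
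$$\rho_n^*(\G_R)\ge n^{-\eta}\Big[\rho_0+\frac R{\sqrt n}+\Big(\frac R{\sqrt n}\Big)^{1/2}\min\{1,(q/n)^{1/2}\}\Big].$$
\end{itemize}
\end{theorem}

Part (1) identifies the worst-case exponent. It also shows that, in the worst case, an unknown propensity score as complex as $g$ costs no further power of $n$. In part (2), $\G_R$ satisfies Assumption~5 with $\kappa=2$ and $L=2R^2\log(2p)$, provided $L\le n$. The bound therefore matches Theorem~\ref{power} up to $n^{o(1)}$ when $\log p=n^{o(1)}$, and the third term occurs in a familiar model.

\begin{remark}
An informal explanation of the third term is as follows. After the null fit, an error of size $\delta_n$ remains, and for a rich class it can look like isotropic noise on the sample. For $q\le n$, its component in the span of the features has length about $\delta_n(q/n)^{1/2}$. A departure of this size can reflect that component without changing its law. The difficulty is that the reflection depends on the sample, while $\beta$ must be chosen before sampling. Propositions 5 and 7 in the Appendix overcome this.
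\end{remark}

The next result concerns individual classes.

\begin{theorem}\label{each}
\begin{itemize}
\item[(1)] Let $0<\eta<1/4$ and $q\le n$. For large $n$, every class $\G$ with values in $[-1/2,1/2]$ and $\fat_\G(n^\eta\rho_0)\ge n^{1+2\eta}$ has $\rho_n^*(\G)\ge n^{\eta/8}\rho_0$.
\item[(2)] Let $\kappa\ge2$, and let $\mathcal H_\kappa$ consist of all $g:[0,1]\to[-1/2,1/2]$ with $|g(x)-g(x')|\le|x-x'|^{1/\kappa}$. If $q\le n/\log^{10}n$, then $\rho_n^*(\mathcal H_\kappa)\le C(\rho_0+n^{-1/\kappa})$ for large $n$.
\end{itemize}
\end{theorem}

We can now say when the nuisance functions cause no slowdown. Define
$$\kappa^*(a)=\begin{cases}4/(2-a),&0<a\le3-\sqrt5,\\ 4/a-2,&3-\sqrt5\le a\le1,\\ 2a/(2-a),&1\le a<2,\end{cases}$$
and call $\limsup_{u\to0}\log\fat_\G(u)/\log(1/u)$ the exponent of a fixed class $\G$.

\begin{corollary}\label{cor}
Let $q=\lceil n^a\rceil$ with $0<a<2$.
\begin{itemize}
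\item[(1)] If Assumption~5 holds with fixed $L$ and $\kappa<\kappa^*(a)$, then $\rho_n^*(\G,\Pi)=O(\rho_0)$.
\item[(2)] If $\kappa>\kappa^*(a)$, there is a fixed class on $[0,1]$ with $\fat_\G(u)=O(u^{-\kappa})$ for which $\rho_n^*(\G)/\rho_0$ is unbounded.
\item[(3)] If $a\le3-\sqrt5$, this ratio is unbounded for every fixed class with values in $[-1/2,1/2]$ whose exponent exceeds $\kappa^*(a)$.
\item[(4)] If $3-\sqrt5<a<1$ and $\kappa^*(a)<\kappa<4/(2-a)$, the ratio is bounded for one class of exponent $\kappa$ and unbounded for another.
\end{itemize}
\end{corollary}

Table~\ref{tab} compares $\kappa^*(a)$ with the plug-in condition $\delta_n\ll\rho_0$, which reads $\kappa<2a/(2-a)$.

\begin{table}[htbp]
\centering
\caption{Values of $\kappa$ below which the oracle rate is guaranteed for $q=n^a$.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$a$&0.25&0.5&$3-\sqrt5$&0.9&1&1.5\\
\midrule
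Plug-in condition&0.29&0.67&1.24&1.64&2&6\\
$\kappa^*(a)$&2.29&2.67&3.24&2.44&2&6\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
In Example~2, let $W\in[0,1]^d$ have a density between two positive constants. Let $\tau=g(X)+h(W)$, where $h$ lies in a periodic Sobolev ball of order $s$ and $\int h(x,z)dz=0$. Take for $V$ the trigonometric basis functions that have nonzero frequency in $z$ and all frequencies at most $n^{2/(4s+d)}$. The density bounds give Assumption~4 and the covariance condition in (\ref{hyp}). Moreover $q\asymp n^a$ with $a=2d/(4s+d)$, and $\|\Delta\|_2=O(\rho_0)$. For fixed $L$ and $\kappa<\kappa^*(a)$, the test therefore detects $\|h\|_2\ge Cn^{-2s/(4s+d)}$. This is the classical rate without nuisance functions \citep{ing}.
\end{remark}

\section{Conclusion}

Under Assumptions 1--5, we have found the worst-case minimax exponent for checking that the CATE depends only on $X$, against nearly linear departures in as many as $n^2$ features. It yields a sharp and non-monotone limit on the nuisance complexity that can be afforded without losing the oracle rate.

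The results concern rates. Our critical values are conservative, and we do not claim that the test can be computed quickly for a general class. The bounds differ by a factor $n^{o(1)}$, so the boundary $\kappa=\kappa^*(a)$ is not decided. The least favorable covariates are discrete, and further knowledge of their distribution may allow faster rates.

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{section}{0}
\setcounter{equation}{0}
\section*{Appendix}

\section{Preliminaries and proofs}

We collect some conventions and known facts.
\begin{itemize}
\item[(1)] $C$ and $c$ are generic positive constants, and $\langle\cdot,\cdot\rangle$ is the $L_2(P)$ inner product. Suprema and selections are assumed measurable. All $o(1)$ terms are uniform over the model.

\item[(2)] By \cite{abch}, a class $\mathcal F$ with values in $[-2,2]$ has, on any $n$ or fewer points and for $u\ge n^{-2}$, a $u$-net in the maximum norm of log-cardinality at most $C\{1+\fat_{\mathcal F}(cu)\}\log^2n$. For $\G$ and $\Pi$ the log-cardinality can thus be taken at most $CLu^{-\kappa}\log^2n$.

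\item[(3)] If $|f|\le4$ on $\mathcal F$, then \citep[Theorem 11.2]{gkkw}
$$P(\exists f\in\mathcal F:\|f\|_2>2\|f\|_m+\varepsilon)\le3E\{N_2(\sqrt2\varepsilon/24)\}e^{-cm\varepsilon^2},$$
where $N_2$ is the empirical $L_2$ covering number on $2m$ observations.

\item[(4)] Let $A_i$ be independent $q\times q$ matrices with $\|A_i\|\le Cq$ and $\|EA_iA_i^\top\|,\|EA_i^\top A_i\|\le Cq$ in operator norm. Then $m^{-1}\sum_iA_i$ is within any fixed distance of its mean, except with probability $2qe^{-cm/q}$. Likewise, if $A_i\succeq0$ are independent, $\|A_i\|\le Cq$ and $m^{-1}\sum_iEA_i\succeq\lambda'I_q$ for a constant $\lambda'>0$, then $m^{-1}\sum_iA_i\succeq\frac34\lambda'I_q$ except with probability $qe^{-cm/q}$. These are the matrix Bernstein and Chernoff inequalities \citep{tropp}.

\item[(5)] If $m^{-1}\sum_iw_iw_i^\top\preceq KI_q$, then $\|m^{-1}\sum_iw_iv_i\|\le K^{1/2}\|v\|_m$.

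\item[(6)] Let $\mu_d=E\{Y(d)\mid W\}$, $\mu=\mu_1/\hat\pi+\mu_0/(1-\hat\pi)$ and $v=\pi-\hat\pi$. For an observation independent of $\hat\pi$, we have $E(\hat Y^*\mid W)=\tau+\mu v$. Also $\bar\mu=E(\bar Y\mid W)$ satisfies $|\bar\mu|\le c_0^{-2}$ and $|\bar\mu-\mu|\le C|v|$.

\item[(7)] In all lower bounds, $D$ is an independent fair coin and $Y(1)=-Y(0)=\xi/2$, where $\xi\in\{\pm1\}$ and $E(\xi\mid W)=\tau(W)$. The data thus reduce to $(W_i,\xi_i)$. We take $Z=\sqrt q\,z\,\mathbf e_j$, where $z\in\{\pm1\}$, the stratum $j$ is uniform on $\{1,\dots,q\}$, and $\mathbf e_j$ is a coordinate vector. Then Assumption~4 holds, and $\varepsilon s_jz=\beta^\top Z$ with $\beta=\varepsilon s/\sqrt q$. To prove $\rho_n^*\ge\rho$, it suffices to find two priors that give mass $1-o(1)$ to $H_0$ and $H_1(\rho)$ respectively, and whose sample mixtures are within total variation ($\TV$) distance $1/4$.
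\end{itemize}

\noindent\textbf{Proof of Theorems~\ref{size} and~\ref{power}.}
Write $\tau=g+h$, where $h=\beta^\top V+\Delta$, and put $\beta=0$ and $\Delta=0$ under $H_0$. We use three propositions, which are proved afterwards.

\medskip\noindent\textbf{Proposition~1.} With probability $1-o(1)$, $\|v\|_2\le\delta$ and $\|v^2\|_2\le\omega_n\log^2n$.

\medskip\noindent\textbf{Proposition~2.} There is a $C_1$ such that the following hold with probability $1-o(1)$. Some $\bar g\in\mathcal N$ has $\|\bar g-g\|_2\le C\delta$. Under $H_0$, $S_n\le C_1\delta^2$. Under either hypothesis, $S_n\le C_1\delta^2$ implies
\begin{equation}\label{pilot}
\langle\tau-\hat g,\bar g-\hat g\rangle\le\tfrac32\lambda_0\|\bar g-\hat g\|_2^2+C\delta^2,\qquad \|\bar g-\hat g\|_2\le2\|h\|_2+C\delta .
\end{equation}

\medskip\noindent\textbf{Proposition~3.} Condition on first three folds for which the conclusions of Propositions 1 and 2 hold and $S_n\le C_1\delta^2$. Then $\hat\theta_j=U_j+N_j$, where $(U_4,N_4)$ and $(U_5,N_5)$ are independent and $E(N_jN_j^\top)\preceq CI_q/n$. With probability at least $1-\alpha/4-o(1)$, for $j=4,5$:
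\begin{itemize}
\item[(a)] under $H_0$, $\|U_j\|\le C\bar r_n$;
\item[(b)] under $H_1(C_3\bar r_n)$, with $c_1$ small and $C_3$ large, $\|U_j-\theta\|\le\|\theta\|/4$ for a common vector $\theta$ with $\|\theta\|\ge\lambda\|\beta\|/16$.
\end{itemize}

Independence gives $E(N_4^\top N_5)^2\le Cq/n^2=C\rho_0^4$ and $E\{(N_4^\top U_5)^2\mid U_5\}\le C\|U_5\|^2/n$, and similarly with the folds exchanged. By Markov's inequality, except with probability $\alpha/4$,
\begin{equation}\label{quad}
|T_n-U_4^\top U_5|\le C\{\rho_0^2+(\|U_4\|+\|U_5\|)n^{-1/2}\}.
\end{equation}
In case (a) this gives $T_n\le C_2\bar r_n^2$ for a suitable $C_2$, which proves Theorem~\ref{size}. Under the alternative, either $S_n>C_1\delta^2$ and the test rejects, or Proposition~3 applies. In case (b),
$$T_n\ge\tfrac7{16}\|\theta\|^2-C\bar r_n\|\theta\|-C\bar r_n^2>C_2\bar r_n^2$$
once $C_3$ is large. This proves Theorem~\ref{power}. \hfill$\Box$

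\bigskip\noindent\textbf{Proof of Theorem~\ref{lower}.}
First suppose only that $0\in\G$. Let $X$ be constant and let $z$ be a fair sign independent of $j$. Compare $\tau=0$ with $\tau=\varepsilon s_jz$, where $s$ is uniform on $\{\pm1\}^q$. For an independent copy $s'$,
$$1+\chi^2=E(1+\varepsilon^2s^\top s'/q)^n\le\exp\{n^2\varepsilon^4/(2q)\}.$$
Hence $\rho_n^*(\G)\ge c\rho_0$, as in \cite{ing}.

For the other terms we use classes built in layers. Given functions $f_{l,k}$ from a finite set to $[-1,1]$, with $l\le\ell$ and $k\le n^3$, let $\mathcal L(b,\ell)$ consist of zero and of all sums
$$b\,\ell^{-1/2}\sum_{l=1}^\ell f_{l,k_l}\quad\text{whose supremum norm is at most } b .$$

\medskip\noindent\textbf{Proposition~4.} Let $0<b\le1/4$ and $\ell=n$. For large $n$, the $f_{l,k}$ can be chosen so that $\rho_n^*(\mathcal L(b,\ell))\ge cb/\log^2n$.

\medskip\noindent\textbf{Proposition~5.} Let $0<\eta<1$, $n^{-1/2}\le b\le1/4$, $\ell=\lceil nb^2\rceil$ and $\log n\le q\le n^2$. For large $n$, the $f_{l,k}$ can be chosen so that
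$$\rho_n^*(\mathcal L(b,\ell))\ge n^{-2\eta}\,b\min\{1,(q/n)^{1/2}\}.$$

For $q<\log n$ the third term in either part of the theorem is at most $\rho_0\log n$, so Proposition~5 is not needed in that case.

(1) Embed the finite set in $[0,1]$ and extend the functions by zero. The fat-shattering dimension of $\mathcal L(b,\ell)$ vanishes for $u>b$, and is always at most $\log_2|\mathcal L(b,\ell)|\le5\ell\log n$. Assumption~5 thus holds if $5\ell\log n\le b^{-\kappa}$. Take $b=(5n\log n)^{-1/\kappa}$ in Proposition~4 and $b=(10n\log n)^{-1/(2+\kappa)}$ in Proposition~5. For $\kappa\le2$ we have $\omega_n=O(\rho_0)$. Choosing the class that corresponds to the largest term of $r_n$, and decreasing $\eta$, proves the claim.

(2) Replace $X$ by the vector of the at most $n^4$ values $f_{l,k}(X)$, padded with zeros. This cannot decrease $E\{\Var(Z\mid X)\}$ or make testing easier. Each member of $\mathcal L(b,\ell)$ becomes linear, with coefficients of $\ell_1$ norm at most $b\sqrt\ell$. Take $b=R/(4\sqrt n)$ in Proposition~4 and $b=(R/\sqrt n)^{1/2}/4$ in Proposition~5. In both cases $b\sqrt\ell\le R$, and the bound follows.

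Finally we justify the value of $L$ stated after the theorem. If $\G_R$ shatters $k$ points at scale $u$, the contraction inequality gives $ku\le E\sup_{f\in\G_R}\sum_i\epsilon_if(x_i)\le R\{2k\log(2p)\}^{1/2}$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Theorem~\ref{each}.}
(1) We first extract a product structure by the counting method of \cite{abch}. Let $u=n^\eta\rho_0$. Take $k=\lceil n^{1+2\eta}\rceil$ shattered points and the $2^k$ functions that shatter them, and round the values toward zero to multiples of $n^{-2}$. There are $B\le n^2+1$ possible values, and any two rounded functions differ by at least $u$ at some point.

A \emph{cube} of a subfamily $F$ is a set of points, with two values at distance at least $u$ attached to each point, such that every pattern of these values occurs in $F$. Let $N(F)$ count the cubes, including the empty one. If $|F|\ge2$, pair up its members. Some point $x$ and two values at distance at least $u$ separate at least $|F|/(3kB^2)$ of the pairs. Let $F_+$ and $F_-$ be the subfamilies that take these two values at $x$. Their cubes avoid $x$ and are cubes of $F$, and each cube common to both extends to a further cube containing $x$. Thus $N(F)\ge N(F_+)+N(F_-)$.

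By induction, the full family has at least $2^{\lfloor k/\log_2(3kB^2)\rfloor}$ cubes. There are at most $(kB^2+1)^{k'}$ cubes with $k'$ or fewer points. Some cube therefore has at least $ck/\log^2n$ points. Keep between $n^{1+\eta}$ and $2n^{1+\eta}$ of them, divided into $q$ equal strata, and write the two values at $x$ as $y(x)\pm h(x)$, with $h(x)\ge u/2$.

We now correlate two sign perturbations, a device used by \cite{robins}. Let $X$ be uniform on the retained points and let $\varepsilon=n^{\eta/8}\rho_0$. For large $n$, $\varepsilon\le\min(u/2,1/4)$. Draw independent fair signs $s_j$ and $\sigma'(x)$, and set $E(z\mid X=x)=\sigma'(x)/2$, so that $E\{\Var(Z\mid X)\}=\frac34I_q$. Given these, draw independent signs $\sigma(x)$ and put $g=y+h\sigma$. For $x$ in stratum $j$, use
\begin{align*}
\text{null:}\quad&E\sigma(x)=\varepsilon s_j\sigma'(x)/h(x),&&\tau=g,\\
\text{alternative:}\quad&E\sigma(x)=-\varepsilon s_j\sigma'(x)/h(x),&&\tau=g+\varepsilon s_jz .
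\end{align*}
Replacing $g$ by an unrounded member of $\G$ changes the sample law by at most $1/n$ in $\TV$.

Condition on $X_1,\dots,X_n$. Let $n_j$ be the number of observations in stratum $j$, and $M_j$ the number of its points that are observed more than once. With probability $1-o(1)$, no point is observed more than $\lceil2/\eta\rceil$ times, $\max_jn_j\le C(n/q)\log n$, and $\sum_jM_j\le n^{1-\eta}\log n$.

Given $s$, the data at different points are independent. At a point observed once, $z$ is fair and $E(\xi\mid z,s)=y+\varepsilon s_jz/2$ under both priors. These observations therefore have a common law. Given them, the $s_j$ are independent with common posterior means $\bar s_j$. If $P_\pm$ are the laws of these observations in stratum $j$ given $s_j=\pm1$, then
$$E\bar s_j^2=\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le Cn_j\varepsilon^2 .$$

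At a repeated point, under either prior, the probability function $P_e$ of the data is a polynomial in $e=\varepsilon s_j$. Its coefficients are bounded, since $1/h$ multiplies a polynomial that is odd in $h$. The function $P_0$ is the same for both priors and is bounded below. Reversing all the $z$'s exchanges $P_e$ and $P_{-e}$. Hence $P_e/P_0=1+s_jA+A'$, where $|A|\le C\varepsilon$, $|A'|\le C\varepsilon^2$, and $1,A,A'$ are orthogonal in $L_2(P_0)$.

Let $o_j\le CM_j\varepsilon^2$ be the sum of $\int A^2dP_0$ over the repeated points of stratum $j$. Given the single observations, the law of the data at these points satisfies, relative to the product of the $P_0$,
$$1+\chi^2\le(\cosh o_j+\bar s_j^2\sinh o_j)\exp(CM_j\varepsilon^4).$$
Its Kullback--Leibler divergence is thus at most $o_j^2/2+\bar s_j^2o_j+CM_j\varepsilon^4$. The expected sum over strata is at most
$$C\varepsilon^4\sum_jn_jM_j\le Cn^{-\eta/2}\log^2n=o(1).$$
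By Pinsker's inequality both mixtures are within $o(1)$ of the same law, which proves (1).

(2) In each of $I_4$ and $I_5$, sort the $X_i$, breaking ties by index, and pair consecutive observations. Write $i'$ for the partner of $i$, as in the differencing method of \cite{yatchew}. Put
$$\hat\Sigma=m^{-1}\sum_{\text{pairs}}(V_i-V_{i'})(V_i-V_{i'})^\top .$$
If $\hat\Sigma\succeq\lambda I_q/2$, set $w_i=\hat\Sigma^{-1}(V_i-V_{i'})$; otherwise set $w_i=0$. Given the $X_i$, the pairs are independent and $E\hat\Sigma\succeq m^{-1}\sum_i\Var(V\mid X_i)$. Two applications of the Chernoff inequality in (4) show that the first case has probability $1-o(1)$ under the alternative.

In that case $m^{-1}\sum_iw_iV_i^\top=I_q$, and in both cases $m^{-1}\sum_iw_iw_i^\top\preceq4I_q/\lambda$. Since $w_{i'}=-w_i$, fact (5) and Jensen's inequality give
$$\Big\|\frac1m\sum_iw_ig(X_i)\Big\|\le C\Big(\frac1m\sum_i|X_i-X_{i'}|^{2/\kappa}\Big)^{1/2}\le Cn^{-1/\kappa}.$$
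Take $\hat\theta_j=m^{-1}\sum_iw_i(4D_i-2)Y_i$, $U_j=m^{-1}\sum_iw_i\tau(W_i)$ and $N_j=\hat\theta_j-U_j$. The term involving $\Delta$ is bounded as in the proof of Proposition~3. The conclusions of that proposition then hold with $\theta=\beta$ and with $\rho_0+n^{-1/\kappa}$ in place of $\bar r_n$. Rejecting for large $T_n$ and applying (\ref{quad}) finishes the proof. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Corollary~\ref{cor}.}
We have $\rho_0\asymp n^{-(2-a)/4}$. The second term of $r_n$ is smaller than $\rho_0$ by a power of $n$ exactly when $\kappa<4/(2-a)$. For the third term the condition is $\kappa<4/a-2$ if $a\le1$, and $\kappa<2a/(2-a)$ if $a\ge1$. The curves $4/(2-a)$ and $4/a-2$ cross at $a=3-\sqrt5$. This proves (1).

For (3), choose $\kappa'$ strictly between $4/(2-a)$ and the exponent of $\G$. Choose $\eta$ so small that $\kappa'\{(2-a)/4-\eta\}>1+2\eta$. There are arbitrarily small $u$ with $\fat_\G(u)\ge u^{-\kappa'}$. For the least $n$ with $n^\eta\rho_0\le u$, Theorem~\ref{each}(1) applies.

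The class $\mathcal H_\kappa$ has fat-shattering dimension and supremum-norm entropy of order $u^{-\kappa}$. So (2) follows from (3) when $a\le3-\sqrt5$. For larger $a$, fix a small $\eta$ and take the union, over large $n=2^j$, of the classes $\mathcal L_n$ of Proposition~5 with $b_n=(10n\log n)^{-1/(2+\kappa)}$. Zero and the members of those $\mathcal L_n$ with $b_n\ge u$ form a $u$-net. Since $\log_2|\mathcal L_n|\le b_n^{-\kappa}$, the union has supremum-norm entropy, and hence fat-shattering dimension, $O(u^{-\kappa})$. Its ratio $\rho_n^*/\rho_0$ diverges along $n=2^j$.

For (4), compare $\mathcal H_\kappa$, which is covered by Theorem~\ref{each}(2), with the union of $\mathcal H_\kappa$ and the class just constructed. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Lemma~\ref{chev}.}
We chain in the maximum norm and split by magnitude, a technique familiar from restricted isometry estimates \citep{hr}. Take $K=1$ and let $\mathcal A=\{(\theta^\top w_i)_{i\le m}:\|\theta\|\le1\}$. The numerator is $\sup_{h\in\mathcal A}m^{-1}\sum_i\epsilon_iv_ih_i$. Each $h\in\mathcal A$ has $\|h\|_m\le1$ and $\|h\|_\infty\le\sqrt q$.

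The dual Sudakov inequality \citep{lt} bounds the log-covering number of the Euclidean unit ball, at radius $t$ in a seminorm $|\cdot|$, by $C(E|G|)^2/t^2$, where $G$ is standard Gaussian. So $\mathcal A$ has a $t$-net in the maximum norm of log-cardinality at most $Cqt^{-2}\log n$.

For $x$ in $\mathcal F$ or $\mathcal A$ and dyadic $t$, take a nearest point of the corresponding $t$-net and set to zero its coordinates of modulus at most $2t$. Call the result $x^{(t)}$. Then $\|x-x^{(t)}\|_\infty\le3t$, and $x_i^{(t)}=0$ unless $|x_i|>t$. Hence $x^{[t]}=x^{(t)}-x^{(2t)}$ satisfies $|x^{[t]}_i|\le9\min(t,|x_i|)$.

Expand $v$ into the $v^{[u]}$ with $\omega_n\le u\le4$, and $h$ into the $h^{[t]}$ with $1/n\le t\le\sqrt q$. The two remainders contribute at most $C\omega_n$. For each of the $O(\log^2n)$ pairs $(u,t)$, the coordinatewise product satisfies
$$\|v^{[u]}h^{[t]}\|_m\le81\min(u,t\|v\|_m).$$
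It takes at most $\exp(CD_{u,t}^2\log^2n)$ values, where $D_{u,t}=(Lu^{-\kappa})^{1/2}+\sqrt q/t$. By the sub-Gaussian maximal inequality there is a variable $\Xi_{u,t}$ with $E\Xi_{u,t}\le C\log n$ such that, for all $v$ and $h$,
\begin{align*}
\Big|\frac1m\sum_i\epsilon_iv_i^{[u]}h_i^{[t]}\Big|&\le\Xi_{u,t}D_{u,t}\,n^{-1/2}\min(u,t\|v\|_m)\\
&\le\Xi_{u,t}\big\{u^{1-\kappa/2}(L/n)^{1/2}+\|v\|_m(q/n)^{1/2}\big\}.
\end{align*}
On $[\omega_n,4]$ we have $u^{1-\kappa/2}(L/n)^{1/2}\le C\omega_n$. Summing over $(u,t)$ proves the lemma. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~1.}
By Hoeffding's inequality, $\pi$ violates a given constraint in (\ref{scheffe}) with conditional probability at most $2e^{-2H_u}$. Given the unordered covariates, $I_1$ is a uniformly chosen half of $I_1\cup I_2$. A set $B\in\mathcal B_u$ with $|B|\ge16H_u$ therefore has $|B\cap I_1|<|B|/4$ with probability at most $e^{-2H_u}$. Except with probability $1/n$, none of these events occurs.

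Let $f$ be the selected function, and let $B\in\mathcal B_u$ be defined by the net points closest to $f$ and to $\pi$. Then $B$ contains $\{i:(f-\pi)(W_i)>u\}$, and $f-\pi>u/4$ on $B$. Both $f$ and $\pi$ satisfy (\ref{scheffe}). So either $|B|<16H_u$, or $u|B|/16\le2(|B|H_u)^{1/2}$. In both cases $|B|\le CH_u/u^2$. The same applies to $\pi-f$. Symmetry within $I_2$ and fact (2) now give, for a new covariate $W$,
$$P\{|v(W)|>u\}\le C(L/n)u^{-2-\kappa}\log^2n .$$
Summation over dyadic $u\in[\delta_n,1]$ yields $E\|v\|_2^2\le C\delta_n^2\log^2n$ and
$$E\|v^2\|_2^2\le C\max(\delta_n^4,L/n)\log^3n\le C\omega_n^2\log^3n .$$
Markov's inequality completes the proof. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~2.}
Facts (2) and (3), applied to $\G-g$ with $\varepsilon=24\delta$, provide $\bar g$. Also $\log|\mathcal N|\le Cn\delta^2$ and $n\delta^2\to\infty$.

Let $\Psi(f,f')$ be the average in the definition of $S_n$. Its summands are bounded by $C|f'-f|$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ every $\Psi(f,f')$ is within $C\delta\|f'-f\|_2+C\delta^2$ of its mean given the first two folds. Together with fact (6) and Proposition~1, this gives
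$$\big|\Psi(f,f')-\langle\tau-f,f'-f\rangle+\lambda_0\|f'-f\|_2^2\big|\le\tfrac12\lambda_0\|f'-f\|_2^2+C\delta^2 .$$
Under $H_0$, take $f=\bar g$. Then $\langle\tau-f,f'-f\rangle\le C\delta\|f'-f\|_2$, so $S_n\le C_1\delta^2$ for a suitable $C_1$.

If $S_n\le C_1\delta^2$, take $(f,f')=(\hat g,\bar g)$ to obtain the first inequality in (\ref{pilot}). Substituting $\tau-\hat g=h+(g-\bar g)+(\bar g-\hat g)$ in it gives
$$\tfrac12\|\bar g-\hat g\|_2^2\le\|\bar g-\hat g\|_2(\|h\|_2+C\delta)+C\delta^2,$$
which implies the second. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~3.}
Take $c_1=\min[\sqrt\lambda/4,\{\alpha/(32K_0)\}^{1/2}/8]$.

\emph{The case $q>n/\log^{10}n$.} Here $\delta\le\bar r_n$. Put $e=\tau-\hat g$, $\theta=E(Ve)$ and $U_j=E\hat\theta_j$. Assumption~4 and fact (6) give $\|U_j-\theta\|\le C\delta$ and the bound on $N_j$. Under $H_0$, $\|\theta\|\le C\|e\|_2\le C\delta$, which proves (a).

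Under the alternative, $\|e\|_2\ge\sqrt\lambda\|\beta\|-\|\Delta\|_2\ge\frac34\sqrt\lambda\|\beta\|$. Hence $\|\Delta\|_2\le\|e\|_2/3$. Also $\|h\|_2\le2\sqrt M\|\beta\|$. By (\ref{pilot}),
\begin{align*}
\beta^\top\theta&=\|e\|_2^2-\langle e,\Delta\rangle-\langle e,g-\bar g\rangle-\langle e,\bar g-\hat g\rangle\\
&\ge\tfrac12\|e\|_2^2-48\lambda_0M\|\beta\|^2-C\delta^2\ \ge\ \tfrac18\lambda\|\beta\|^2-C\delta^2 .
\end{align*}
This proves (b) for large $C_3$.

\emph{The case $q\le n/\log^{10}n$.} We first check feasibility. Under the alternative, let $\zeta_i=V_i-E(V\mid X_i)$ and $\hat\Sigma=m^{-1}\sum_i\zeta_iV_i^\top$. By fact (4), with probability $1-o(1)$ we have $\|\hat\Sigma^{-1}\|\le2/\lambda$ and $m^{-1}\sum_i\zeta_i\zeta_i^\top\preceq2MI_q$. The same fact shows that the last matrix has bounded expected norm. Thus $w_i=\hat\Sigma^{-1}\zeta_i$ satisfies (\ref{w1}). Given the $X_i$, the $\zeta_i$ are independent and centered. Symmetrization, Lemma~\ref{chev} and Markov's inequality show that these weights also satisfy (\ref{w2}) with probability $1-O(1/\log n)$.

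Under either hypothesis, given the covariates, the variables $(1-\sigma_i)\bar Y_i-\sigma_i\bar\mu(W_i)$ are independent, centered and bounded. The same three tools show that $\hat\mu_i=\bar\mu(W_i)$ solves (\ref{w3}) with probability $1-o(1)$, for the weights actually chosen.

Now define
$$U_j=\frac1m\sum_iw_i(\tau-\hat g)(W_i)+\frac2m\sum_i\sigma_iw_i\{\mu(W_i)-\hat\mu_i\}v(W_i).$$
By fact (6),
$$N_j=\frac1m\sum_i(2\sigma_i-1)w_i(\tau-\hat g)(W_i)+\frac2m\sum_i\sigma_iw_i\epsilon_i' .$$
Here the $\epsilon_i'$ with $\sigma_i=1$ are bounded. They are independent and centered given the covariates, the coins and the observations with $\sigma_i=0$. The terms of the first sum are independent and centered given the covariates. So (\ref{w1}) gives $E(N_jN_j^\top)\preceq CI_q/n$.

Subtract the constraints (\ref{w3}) at $f=\pi$ for the two solutions $\hat\mu_i$ and $\bar\mu(W_i)$. With facts (5) and (6), this bounds the second sum in $U_j$ by $4\mathcal R(v)+C\|v^2\|_m$. Consequently
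$$\|U_j-\beta\|\le K_0^{1/2}\|\Delta\|_m+\mathcal R(g-\hat g)+4\mathcal R(v)+C\|v^2\|_m .$$
Under $H_0$ this also holds when the weights are zero.

Except with probability $\alpha/4$, on both folds the empirical norms of $\Delta$, $g-\hat g$, $v$ and $v^2$ are at most $(32/\alpha)^{1/2}$ times their population norms. By (\ref{pilot}), $\|g-\hat g\|_2\le C(\|\beta\|+\delta)$. Since $(\log n)^4(q/n)^{1/2}\le1/\log n$, we obtain
$$\|U_j-\beta\|\le\|\beta\|/8+C\|\beta\|/\log n+C\bar r_n .$$
Both (a) and (b) follow, with $\theta=\beta$. \hfill$\Box$

\bigskip
Propositions 4 and 5 need two further tools. The first replaces a Gaussian prior by one with few support points. It applies the soft covering idea of \cite{wyner} to each layer of a superposition code \citep{jb}.

\medskip\noindent\textbf{Proposition~6.} Let $\Gamma$ be a standard Gaussian vector, and let $|\cdot|$ be a norm with $P(|\Gamma|>\log n)\le n^{-5}$. Let $\ell\le n$, and let $Q_\gamma$ be laws with
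\begin{equation}\label{step}
\chi^2(Q_{\gamma'},Q_\gamma)\le C\quad\text{whenever}\quad|\gamma'-\gamma|\le\ell^{-1/2}\log n .
\end{equation}
Draw independent copies $\Gamma_{l,k}$ of $\Gamma$, for $l\le\ell$ and $k\le n^3$. Given them, let $\nu$ be the law of $\ell^{-1/2}\sum_l\Gamma_{l,k_l}$ with independent uniform indices $k_l$. Then $E\,\TV(\int Q_\gamma d\nu(\gamma),EQ_\Gamma)=o(1)$.

\medskip\noindent\textbf{Proof of Proposition~6.}
Write $\Gamma$ as a normalized sum of $\ell$ independent copies, and replace them one at a time by draws from the lists $(\Gamma_{l,k})_k$. By convexity, the cost of step $l$ is at most an average of
$$\TV\Big(n^{-3}\sum_kQ_{\gamma+\Gamma_{l,k}/\sqrt\ell},\ EQ_{\gamma+\Gamma/\sqrt\ell}\Big),$$
where $\gamma$ is the contribution of the other layers and is independent of list $l$. Discarding increments of norm above $\log n$ costs at most $2n^{-5}$ in expectation. The remaining densities with respect to $Q_\gamma$ are independent and identically distributed in $k$, with second moment at most $C+1$. The expected cost of one step is thus $O(n^{-3/2})$, and there are at most $n$ steps. \hfill$\Box$

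\medskip
We use this result as follows. In both constructions, $\gamma$ defines a function $\gamma(\cdot)$ on a finite set, linearly in $\gamma$, with $|\gamma(x)|\le|\gamma|$. Let $\bar\gamma(x)$ be $\gamma(x)/\log n$ truncated to $[-1,1]$, and put $g_\gamma=b\bar\gamma$ and $f_{l,k}=\Gamma_{l,k}(\cdot)/\log n$. With probability $1-o(1)$, all $|\Gamma_{l,k}|\le\log n$. Also $E\nu(|\gamma|>\log n)\le n^{-5}$. We can therefore fix lists for which $g_\gamma\in\mathcal L(b,\ell)$ with $\nu$-probability $1-o(1)$, and for which the approximation in Proposition~6 holds for a null and an alternative family at once. It thus suffices to verify (\ref{step}) for both families and to compare their mixtures under the Gaussian prior.

To verify (\ref{step}) we use an elementary bound. Two vectors of $N$ independent signs, whose means lie in $[-1/2,1/2]$ and differ coordinatewise by at most $x$, satisfy
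\begin{equation}\label{bern}
1+\chi^2\le\exp(2Nx^2).
\end{equation}

\medskip\noindent\textbf{Proof of Proposition~4.}
Let $X$ be uniform on $n^3$ points, independently of the stratum, and let $\gamma\in R^{n^3}$ carry the maximum norm. Under the null, $z$ and $\xi$ are independent given $X$, with means $\bar\gamma(X)/2$ and $g_\gamma(X)$. A change of $\gamma$ as in (\ref{step}) moves these $2n$ means by at most $n^{-1/2}$, so (\ref{bern}) gives (\ref{step}).

With probability $1-o(1)$ the $X_i$ are distinct. Under the Gaussian prior the pairs $(z_i,\xi_i)$ are then independent, with zero means and
$$Ez_i\xi_i=\varepsilon:=bE\bar\Gamma(x)^2/2\ge cb/\log^2n .$$
This is also their law under the single alternative in which $z$ is an independent fair sign and $\tau=\varepsilon z$. \hfill$\Box$

\medskip
The second tool imitates a sample-dependent interpolation by a choice made before sampling. It rests on representing an exchangeable law as a signed mixture of product laws; see \cite{ks}. Realizing signed corrections through a prior on the design, in cells that hold boundedly many observations, is an idea used by \cite{al} for variance estimation.

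Fix an integer $J$. Random sign vectors show that, for some $d\le C_J\log n$, there is a set $\mathcal S$ of $n^2$ unit vectors in $R^d$ whose pairwise inner products have modulus at most $1/(2J)$. Draw $2J$ elements of $\mathcal S$ without replacement and attach independent fair signs. Call the resulting pairs $(x,z)$ the atoms $\mathsf a_1,\dots,\mathsf a_{2J}$. The Gram matrix of the first $J$ vectors dominates $I_J/2$. Hence the shortest $\psi\in R^d$ with $\psi^\top x=z$ on $\mathsf a_1,\dots,\mathsf a_J$ has $\|\psi\|^2\le2J$.

Independently, draw $\vartheta=(\vartheta_0,\dots,\vartheta_J)$ uniformly from the part of the probability simplex where $\vartheta_0\ge1/2$. Define the random design
\begin{equation}\label{design}
\vartheta_0\,\mathrm{Unif}(\mathcal S\times\{\pm1\})+\sum_{l=1}^J\vartheta_l\,\mathrm{Dirac}(\mathsf a_l).
\end{equation}
Draw labels $l_1,\dots,l_J$ independently from $\vartheta$. Let $O_i=\mathsf a_{l_i}$ if $l_i\ge1$, and $O_i=\mathsf a_{J+i}$ otherwise. Thus $O=(O_1,\dots,O_J)$ is a sample from (\ref{design}) in which accidental collisions of the uniform draws are excluded.

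\medskip\noindent\textbf{Proposition~7.} There are a variable $\Lambda=\Lambda(\vartheta)$ with $|\Lambda|\le C_J$ and a probability kernel $\mathcal K$ such that, for every function $F$,
$$E\{\Lambda F(\psi)\mid O\}=\int F(\psi')\,\mathcal K(O,d\psi').$$
Moreover $\mathcal K(O,\cdot)$ is concentrated on vectors $\psi'$ with $\psi'^\top x=z$ at all of $O_1,\dots,O_J$.

\medskip\noindent\textbf{Proof of Proposition~7.}
Obtain labels $l'$ from $l$ by replacing the zeros with distinct unused labels from $\{1,\dots,J\}$, chosen uniformly. There are always enough of them. Put $O_i'=\mathsf a_{l_i'}$. Then $O'$ has the same law as $O$: the pattern of repetitions is unchanged, and the distinct entries are a uniform sample without replacement with fair signs. Also $\psi$ interpolates all of $O'$.

The law of $l'$ is exchangeable, so $P(l'=\mathbf l)$ depends only on the label counts of $\mathbf l$. The monomials of degree $J$ in $\vartheta$ are linearly independent on the support of $\vartheta$, so their Gram matrix is invertible. Hence there is a polynomial $\Lambda$, depending only on $J$, with
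$$E\Big\{\Lambda(\vartheta)\prod_i\vartheta_{\mathbf l_i}\Big\}=P(l'=\mathbf l)\quad\text{for all }\mathbf l\in\{0,\dots,J\}^J .$$
The atoms are independent of the weights and labels. Therefore $E\{\Lambda F(\psi)G(O)\}=E\{F(\psi)G(O')\}$ for all $F$ and $G$. Take for $\mathcal K$ the conditional law of $\psi$ given $O'$. \hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~5.}
\emph{Step 1: the priors.} Put
$$J=\lceil2/\eta\rceil,\qquad k=\lceil n^{1+\eta}/q\rceil,\qquad t=(kn^\eta)^{-1/2},\qquad \varepsilon=bt/\log n .$$
Divide each stratum into $k$ cells, and give each cell $\mathsf c$ an independent design (\ref{design}) with its variables $\psi_{\mathsf c}$ and $\Lambda_{\mathsf c}$. An observation chooses a cell uniformly and then draws $(x,z)$ from the design of that cell. Set $X=(\mathsf c,x)$. Since $\vartheta_0\ge1/2$, every realization has $E\{\Var(Z\mid X)\}\succeq I_q/2$.

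The probability that some cell receives more than $J$ observations is at most $n^{J+1}/(qk)^J\le1/n$. We condition all sample laws on the complementary event.

Let $\gamma=(\gamma_{\mathsf c})$ with $\gamma_{\mathsf c}\in R^d$ be independent of the designs. Put $\gamma(\mathsf c,x)=\gamma_{\mathsf c}^\top x$ and $|\gamma|=\max_{\mathsf c}\|\gamma_{\mathsf c}\|$. The tail condition of Proposition~6 holds, because $d=O(\log n)$ and $qk\le2n^2$.

Under the null, $\tau=g_\gamma$. Under the alternative, $\tau=g_\gamma+\varepsilon s_jz$ in stratum $j$, where $s_j\in\{-1,0,1\}$ is drawn as follows. With $y_{\mathsf c}=\gamma_{\mathsf c}^\top\psi_{\mathsf c}$, define
$$A_\pm=\prod_{\mathsf c\text{ in stratum }j}\Big[1+\Lambda_{\mathsf c}\big\{\exp(\mp ty_{\mathsf c}/2-t^2\|\psi_{\mathsf c}\|^2/4)-1\big\}\Big].$$
Obtain $\bar A_\pm$ by first truncating each $y_{\mathsf c}$ to $[-\log n,\log n]$ and then truncating the product to $[1/2,3/2]$. Given $\gamma$ and the designs, the $s_j$ are independent with $P(s_j=\pm1)=\bar A_\pm/4$. All of this precedes sampling.

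Each of the three values of $s_j$ has probability at least $1/8$. Since $q\ge\log n$, with probability $1-o(1)$, uniformly in $\gamma$,
$$\|\beta\|\ge\varepsilon/3\ge n^{-2\eta}b\min\{1,(q/n)^{1/2}\}.$$

\emph{Step 2: the condition (\ref{step}).} The designs and covariates have a law free of $\gamma$, so we may condition on them. Let $|\gamma'-\gamma|\le\ell^{-1/2}\log n$. Then $|g_{\gamma'}-g_\gamma|\le b/\sqrt\ell$ and $nb^2/\ell\le1$, so (\ref{bern}) settles the null family.

For the alternative, consider a stratum with $n_j\le Jk$ observations. Its response laws under $\gamma$ and $\gamma'$ are mixtures $\sum_sp_sP_s$ and $\sum_sp'_sP'_s$ over $s\in\{-1,0,1\}$. The logarithm of each factor in $A_\pm$, with $y_{\mathsf c}$ truncated, is $Ct$-Lipschitz in $y_{\mathsf c}$. Hence $|p_s'-p_s|\le Ckt\ell^{-1/2}\log n$. Since $kt^2\le1$, we get $|p_s'-p_s|\varepsilon\le Cb/\sqrt\ell$, and also $n_j\varepsilon^2\le C$. The difference of the mixtures equals
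$$\sum_sp_s'(P_s'-P_s)+\sum_s(p_s'-p_s)(P_s-P_0).$$
Using $p_s\ge1/8$ and (\ref{bern}), their $\chi^2$ divergence is at most
$$C\max_s\chi^2(P_s',P_s)+C\max_s|p_s'-p_s|^2\chi^2(P_s,P_0)\le Cn_jb^2/\ell .$$
Multiplying $1+\chi^2$ over the strata gives at most $\exp(Cnb^2/\ell)\le C$, as required. From now on $\gamma$ is standard Gaussian.

\emph{Step 3: removing the truncations.} Given the designs, the $y_{\mathsf c}$ are independent centered Gaussians with variance at most $2J$. In a given stratum, except with probability $e^{-c\log^2n}$,
$$\max_{\mathsf c}|y_{\mathsf c}|\le\log n\quad\text{and}\quad\Big|\sum_{\mathsf c}\Lambda_{\mathsf c}y_{\mathsf c}\Big|\le\sqrt k\log n .$$
On this event $|\log A_\pm|\le C(t\sqrt k\log n+kt^2\log^2n)=o(1)$, so $A_\pm=\bar A_\pm$. Each factor of $A_\pm$ has second moment at most $1+Ct^2$, whence $EA_\pm^2\le2$. The Cauchy--Schwarz inequality gives $E|A_\pm-\bar A_\pm|\le n^{-3}$.

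Now use the possibly signed weights $A_+/4$, $A_-/4$ and $1-(A_++A_-)/4$ for $s_j=1,-1,0$. The strata are independent, so the joint measure of all latent variables changes in variation norm by at most $(1+Cn^{-3})^q-1=o(1)$.

We make two more changes, each costing $o(1)$ under the original probability laws. First, we let the $i$th observation in cell $\mathsf c$ be the entry $O_{\mathsf c,i}$ defined before Proposition~7. This costs at most $2J/n^2$ per observation. Second, we compute $\tau$ with $b\gamma(\cdot)/\log n$ in place of $g_\gamma$, which matters only if $|\gamma|>\log n$.

The responses are generated from the values $\tau(W_i)$ by the same rule under both priors. It therefore remains to show that, after these changes, the covariates and the values $\tau(W_i)$ have the same joint measure under both.

\emph{Step 4: exact matching.} Fix a stratum and condition on all its $O_{\mathsf c}$. Let $\gamma$ now denote the block of that stratum, with Gaussian density $\varphi$. Proposition~7 with $F=1$ gives $E(\Lambda_{\mathsf c}\mid O_{\mathsf c})=1$. The cells are independent, so a second application gives
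$$\varphi(\gamma)\,E(A_\pm\mid\gamma,O)=\int\{\varphi(\gamma)\varphi(\gamma\pm t\psi')\}^{1/2}\prod_{\mathsf c}\mathcal K(O_{\mathsf c},d\psi'_{\mathsf c}).$$
The conditional measure of $(\gamma,s_j)$ is thus a mixture over $\psi'$. In the component indexed by $\psi'$, the value $s_j=\pm1$ has density $\frac14\{\varphi(\gamma)\varphi(\gamma\pm t\psi')\}^{1/2}$, and $s_j=0$ has the remainder of $\varphi(\gamma)$. This is the square-root rule for detailed balance \citep{zan}.

Since $\psi'_{\mathsf c}$ interpolates $O_{\mathsf c}$, at every observed point
$$\tau=\frac b{\log n}\gamma_{\mathsf c}^\top x+\varepsilon s_jz=\frac b{\log n}(\gamma_{\mathsf c}+s_jt\psi'_{\mathsf c})^\top x .$$
In each component, the density of $\tilde\gamma=\gamma+s_jt\psi'$ is
$$\varphi(\tilde\gamma)-\frac14\sum_\pm\{\varphi(\tilde\gamma)\varphi(\tilde\gamma\pm t\psi')\}^{1/2}+\frac14\sum_\pm\{\varphi(\tilde\gamma\mp t\psi')\varphi(\tilde\gamma)\}^{1/2}=\varphi(\tilde\gamma).$$
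Given the covariates, the values of $\tau$ therefore have exactly their null law. This holds independently in all strata, and the covariates have the same law under both priors. The two Gaussian mixtures are thus within $o(1)$ in $\TV$, and Proposition~6 completes the proof. \hfill$\Box$

\end{document}
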